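# Minimax Regret for Noise-Free Convex Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandit convex optimisation of a fixed $[0,1]$-valued loss that is observed without noise. On every $d$-dimensional convex body there is a randomised algorithm with expected regret $d^{3/2}\,\mathrm{polylog}(d)$, however many rounds are played. On the Euclidean ball this is optimal up to logarithmic factors once there are $d^2$ rounds. The main tool is a gradient estimator that uses $O(\log d)$ exact function values in expectation. A variant finds a point with expected error $\epsilon\ge d^{-1/2}$ from $\tilde O(d^{3/2}/\epsilon)$ exact values in expectation, where the classical bound is $\tilde O(d^2)$. The results count evaluations and not computation.

**Keywords:** Bandits, zeroth-order convex optimisation, compressed sensing, exponential weights.

## 1. Introduction

A learner is given a convex body $\mathcal K\subset\mathbb R^d$ and faces an unknown convex loss $\mathcal L:\mathcal K\to[0,1]$. In round $t$ it selects $X_t\in\mathcal K$, possibly at random, and is told the exact value $\mathcal L(X_t)$. Its regret after $n$ rounds is
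$$\mathfrak R_n=\mathbb E\left[\sum_{t=1}^n(\mathcal L(X_t)-\mathcal L_\star)\right],\qquad \mathcal L_\star=\inf_{x\in\mathcal K}\mathcal L(x).$$
We do not assume that $\mathcal L$ is Lipschitz or smooth, or that $\mathcal K$ is symmetric.

Lattimore and György (2021) treat this problem with noise, and end by asking whether good noise-free optimisers, such as that of Protasov (1996), can be made into bandit algorithms. They name two obstacles: tolerating noise and controlling regret. We study the second in isolation.

Running Protasov's method and then committing to its answer gives regret of order $d^2\log(d)\log(n)$. Quadratically many evaluations are needed for accurate optimisation (Kerger, 2026), so it is natural to expect the regret to be quadratic as well. We show that the exponent is $3/2$ and that the dependence on $n$ can be removed.

**Theorem 1** *For every convex body $\mathcal K\subset\mathbb R^d$ there is a randomised algorithm, using exact evaluations, such that for every convex $\mathcal L:\mathcal K\to[0,1]$,*
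$$\sup_{n\ge1}\mathfrak R_n\le d^{3/2}\,\mathrm{polylog}(d).$$

We write $\mathrm{const}$ for a positive universal constant that may change between appearances, and $\mathrm{polylog}(d)$ for $\mathrm{const}\cdot\log(2d)^{\mathrm{const}}$.

**Theorem 2** *Let $d\ge12$ and $n\ge d^2$, and let $\mathcal K$ be the unit Euclidean ball. For every randomised algorithm using exact evaluations there is a convex $\mathcal L:\mathcal K\to[0,1]$ with $\mathfrak R_n\ge d^{3/2}/(\mathrm{const}\cdot\log d)$.*

Theorem 1 rests on a result about changing losses, each of which may be evaluated at several points.

**Theorem 3** *Let $\mathcal K\subset\mathbb R^d$ be a convex body, let $T\ge d$, and fix convex functions $\mathcal L_1,\dots,\mathcal L_T:\mathcal K\to[0,1]$. In iteration $t$, Algorithm 2 chooses $\mu_t\in\mathcal K$ and then evaluates $\mathcal L_t$ exactly at a random number of points of $\mathcal K$. This number is at most $2d$, and its expectation is at most $\log_2(d)+3+d/\sqrt T$. For every $x\in\mathcal K$,*
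$$\mathbb E\left[\sum_{t=1}^T(\mathcal L_t(\mu_t)-\mathcal L_t(x))\right]\le\sqrt{dT}\,\log(2T)\,\mathrm{polylog}(d).$$

Regret of order $\sqrt{dT}$ is unavoidable on the cube even if each loss is revealed in full. To see this, cycle through the coordinates $i$ and use the losses $(1\pm x_i)/2$ with random signs. So for $T\ge d^2$, an expected $O(\log d)$ values per iteration attain the worst-case full-information rate up to logarithms.

Taking all losses equal and averaging the points $\mu_t$ gives an optimisation algorithm.

**Corollary 4** *Let $\epsilon\in[d^{-1/2},1]$. For every convex body $\mathcal K$ there is an algorithm that, for every convex $\mathcal L:\mathcal K\to[0,1]$, uses at most $d^{3/2}\epsilon^{-1}\mathrm{polylog}(d)$ exact evaluations in expectation and returns $\hat x$ with $\mathbb E[\mathcal L(\hat x)]\le\mathcal L_\star+\epsilon$.*

We know of no earlier subquadratic bound that holds on all convex bodies, even at a small constant accuracy.

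**Organisation** Sections 2 and 3 cover earlier work and background, and Section 4 outlines the argument. The gradient estimator is built in Section 5 and used in Section 6 to prove Theorem 3. Section 7 proves Theorem 1. Computation and open questions are discussed in Sections 8 and 9. Theorem 2 is proved in Appendix A.

## 2. Related work

**Noise-free setting** Minimising a bounded convex function from its values was studied by Nemirovsky and Yudin (1983). Protasov (1996) showed that $O(d^2\log(d)\log(1/\epsilon))$ values suffice. Lee et al. (2018) obtained $\tilde O(d^2)$ efficiently, using finite differences at a randomly perturbed point. Lemma 7 below is a version of their argument.

For 1-Lipschitz losses on the unit Euclidean ball, random directional derivatives give the bound $O(d/\epsilon^2)$ (Nesterov and Spokoiny, 2017; Shamir, 2017). Transferring this to a general body by rounding loses polynomial factors in $d$.

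Kerger (2026) proved that deterministic algorithms need $\Omega(d^2/\log d)$ exact values at accuracy of order $d^{-1/2}$. Theorem 2 is a randomised form of that statement. We recall that such an extension has also been announced, and we claim no priority for it. We include a short proof for completeness. The contribution of this paper is the upper bounds.

**Noisy setting** With noise of unit variance, Agarwal et al. (2013) obtained regret $\mathrm{poly}(d)\sqrt n$ up to logarithms. The exponent of $d$ was reduced to $4.5$ by Lattimore and György (2021) and later to $1.5$ (Lattimore and György, 2023; Fokkema et al., 2024). The exponent $1.5$ is now also known against an adversary (Bakhtiari et al., 2026). Rajaraman and Han (2026) proved a lower bound of order $d^{4/3}\sqrt n$ for long horizons.

**Several evaluations per loss** This model was introduced by Agarwal et al. (2010). Two evaluations give regret $O(\sqrt{dT})$ for Euclidean Lipschitz losses (Duchi et al., 2015; Shamir, 2017). Theorem 3 reaches that rate, up to logarithms, on every body and without a Lipschitz assumption. In exchange it uses a random number of evaluations.

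**Techniques** We combine several known tools.

- Recovery of a vector from few linear measurements goes back to the low-$M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986). Wang et al. (2018) use compressed sensing in zeroth-order optimisation when gradients are assumed to be sparse.
- Removing bias by a randomised telescoping sum follows Rhee and Glynn (2015) and Blanchet and Glynn (2015).
- Our online learner is continuous exponential weights (see Bubeck and Eldan, 2015).
- The geometric input is the bound of Bizeul and Klartag (2025) on the mean width of the polar of an isotropic body. Fokkema et al. (2024) use the mean width of the polar to handle constraints.
- The line search in Section 7 is modelled on the pricing strategy of Kleinberg and Leighton (2003).

The new observation is that, in the coordinates supplied by exponential weights, the gradient of every bounded convex function is compressible. No sparsity needs to be assumed.

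## 3. Preliminaries

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $B_r=\{x:\|x\|\le r\}$. For a convex body $\mathcal C$ with $\mathbf 0$ in its interior, the polar is $\mathcal C^\circ=\{g:\langle g,v\rangle\le1\text{ for all }v\in\mathcal C\}$ and the gauge is $\|z\|_{\mathcal C}=\max_{g\in\mathcal C^\circ}\langle g,z\rangle$. The letter $Z$ denotes a standard Gaussian vector. A distribution is isotropic if it has mean $\mathbf 0$ and identity covariance. Arbitrary choices in the algorithms are made measurably.

**Log-concave distributions** Call a convex body *rounded* if it is the support of some isotropic log-concave distribution. If a log-concave distribution with support $\mathcal K$ has mean $\mu$ and covariance $\Sigma$, then $\Sigma^{-1/2}(\mathcal K-\mu)$ is rounded.

**Lemma 5** *Let $U$ be isotropic and log-concave, with support the convex body $\mathcal C$. Then*

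*(a) $B_{1/3}\subset\mathcal C$;*

*(b) $\log\mathbb E[\exp\langle\theta,U\rangle]\le6\|\theta\|^2$ whenever $\|\theta\|\le1/2$;*

*(c) $\mathbb E\|Z\|_{\mathcal C}\le\mathrm{polylog}(d)$.*

**Proof** For a unit vector $u$, the variable $W=\langle u,U\rangle$ is isotropic and log-concave. Its density is at most $1$, and it satisfies $\mathbb P(W\ge0)\ge1/e$ and $\mathbb P(|W|>r)\le e^{1-r}$ (Lovász and Vempala, 2007, §5).

The first two facts give $\max_{v\in\mathcal C}\langle u,v\rangle\ge1/e$ for every $u$, which implies (a). The third gives $\mathbb E|W|^k\le e\,k!$. Hence $\mathbb E[e^{rW}]\le1+e\sum_{k\ge2}|r|^k\le1+6r^2$ for $|r|\le1/2$, which is (b).

When $U$ is uniform on $\mathcal C$, part (c) is the $M$-bound of Bizeul and Klartag (2025), which does not require symmetry. Appendix B reduces the general case to the uniform one. ■

**Linear measurements** Part (c) says that $\mathcal C^\circ$ has small Gaussian width. Its points are therefore approximately determined by few measurements.

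**Lemma 6** *There is a number $\omega$ depending only on $d$, with $6\le\omega\le\mathrm{polylog}(d)$, for which the following holds. For every rounded $\mathcal C$ and every $m\ge1$ there is a matrix $A\in\mathbb R^{m\times d}$ with*
$$\|g-g'\|\le\|A(g-g')\|+\frac{\omega}{\sqrt m}\qquad\text{for all }g,g'\in2\mathcal C^\circ.\tag{1}$$

**Proof** Let $G$ be an $m\times d$ standard Gaussian matrix and $\mathcal D=2\mathcal C^\circ-2\mathcal C^\circ$. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that
$$\mathbb E\sup_{z\in\mathcal D}\Big|\|Gz\|-\sqrt m\|z\|\Big|\le\mathrm{const}\cdot\mathbb E\sup_{z\in\mathcal D}|\langle Z,z\rangle|.$$
The expectation on the right equals $4\,\mathbb E\|Z\|_{\mathcal C}$, which Lemma 5(c) bounds. Take a realisation of $G$ for which the supremum on the left is at most its mean, and set $A=G/\sqrt m$. ■

**Finite differences** For $a\in\mathbb R^d$ and $h>0$, let $\partial_a^hf(x)=(f(x+ha)-f(x))/h$.

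**Lemma 7** *Let $\mathcal C$ be rounded, let $f:\mathcal C\to[0,1]$ be convex, and let $X$ be uniform on $B_\rho$ with $\rho\le1/12$. Then $f$ is almost surely differentiable at $X$, and*

*(a) $\nabla f(X)\in2\mathcal C^\circ\subset B_6$, and $|f(x)-f(\mathbf 0)|\le12\rho$ for all $x\in B_{2\rho}$;*

*(b) $\langle\nabla f(X),v\rangle\le f(v)-f(\mathbf 0)+12\rho$ for all $v\in\mathcal C$;*

*(c) $\mathbb E|\partial_a^hf(X)-\langle\nabla f(X),a\rangle|\le12dh\|a\|^2/\rho$ whenever $h\|a\|\le\rho$.*

**Proof** Convex functions are differentiable almost everywhere. Let $g$ be a subgradient at $x\in B_{1/6}$ and let $v\in\mathcal C$. Since $2x\in\mathcal C$, we have $x+v/2\in\mathcal C$, and so $\langle g,v\rangle/2\le f(x+v/2)-f(x)\le1$. Thus $g\in2\mathcal C^\circ\subset B_6$, and $f$ is $6$-Lipschitz on $B_{1/6}$. This proves (a).

Part (b) follows from $\langle\nabla f(X),v\rangle\le f(v)-f(X)+\langle\nabla f(X),X\rangle$ and the Lipschitz bound.

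For (c), convexity gives, almost surely,
$$0\le\partial_a^hf(X)-\langle\nabla f(X),a\rangle\le\langle\nabla f(X+ha),a\rangle-\langle\nabla f(X),a\rangle.$$
The laws of $X$ and $X+ha$ have equal densities on $B_{\rho-h\|a\|}$, so their total variation distance is at most $dh\|a\|/\rho$. The function $\langle\nabla f,a\rangle$ takes values in an interval of length $12\|a\|$ on $B_{2\rho}$. Taking expectations finishes the proof. ■

**Constants** From here on, $\omega$ is the number in Lemma 6, and
$$\ell=\log(2d),\qquad J=\lceil\log_2d\rceil.$$

## 4. Outline

**Exponential weights** Suppose gradients were available. Continuous exponential weights maintains a log-concave distribution on $\mathcal K$ and plays its mean. Its regret is $\tilde O(\sqrt{dT})$, provided that the gradients have second moment $\tilde O(1)$ in the coordinates that make the current distribution isotropic. Unbiased estimates of moderate size serve equally well. However, the usual estimate from one random directional derivative inflates the second moment by a factor $d$. Computing the entire gradient costs $d+1$ evaluations.

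**A cheaper estimator** In these coordinates the gradient lies in the known set $2\mathcal C^\circ$. By Lemma 6, $2^j$ directional derivatives determine an approximation $g_j$ with squared error $\tilde O(2^{-j})$. We choose level $j$ with probability proportional to $2^{-j}$ and return the importance-weighted difference $g_j-g_{j-1}$. Each level contributes $O(1)$ to the expected cost and $\tilde O(1)$ to the second moment. The expectation telescopes to the top level, where the whole gradient is measured.

**High accuracy** After $d^2$ iterations the regret is $\tilde O(d^{3/2})$ and the error is $\tilde O(d^{-1/2})$. We then switch to a cutting plane method, which halves the error using $\tilde O(d^2)$ evaluations. This is affordable if those evaluations are nearly as good as the best point known. We arrange that by contracting each query towards this point.

## 5. Gradient estimator

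Algorithm 1 has a parameter $s\ge1$ that limits the size of its output, and a tolerance $\delta\in(0,1]$. Given a rounded body $\mathcal C$, let $A_j$ be a matrix satisfying Eq. (1) with $m=2^j$ for $0\le j<J$, and let $A_J$ be the identity. Define
$$p_j=\frac{2^{-j}+2^{-j/2}/s}{8},\qquad b_j=4\omega2^{-j/2},\qquad D=\max_{v\in\mathcal C}\|v\|,\qquad F=\sum_{j=0}^J\|A_j\|_F^2,$$
$$\rho=\frac{\delta}{48},\qquad\zeta=\frac{\delta}{8\sqrt d\,(1+D)},\qquad h=\frac{\rho\zeta^2}{100\,\omega dF}.$$
Note that $\sum_jp_j<1$, and that $h\|a\|\le\rho$ for every row $a$ of every $A_j$.

Given $X\in B_\rho$, let $y_j$ be the vector of finite differences $\partial_a^hf(X)$ over the rows $a$ of $A_j$. Put $g_{-1}=\mathbf 0$ and
$$g_j\in\operatorname*{arg\,min}_{g\in2\mathcal C^\circ}\|A_jg-y_j\|.\tag{2}$$

> **input:** rounded body $\mathcal C$, function $f$, parameters $s$ and $\delta$
>
> sample $X$ uniformly from $B_\rho$
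>
> independently choose level $j\in\{0,\dots,J\}$ with probability $p_j$; with the remaining probability **return** $\hat g=\mathbf 0$
>
> evaluate $f$ at the points needed to compute $g_j$ and $g_{j-1}$
>
> **return** $\hat g=p_j^{-1}(g_j-g_{j-1})\,\mathbf 1(\|g_j-g_{j-1}\|\le b_j)$

Algorithm 1: Gradient estimator

**Lemma 8** *Run Algorithm 1 with a rounded $\mathcal C$ and a convex $f:\mathcal C\to[0,1]$. The following hold.*

*(1) Cost: the number of evaluations is at most $2d$, its law depends only on $d$ and $s$, and its mean is at most $J+2+\sqrt d/s$. Every observed value is at most $f(\mathbf 0)+\delta$.*

*(2) Size: $\|\hat g\|\le32\omega s$ and $\mathbb E\|\hat g\|^2\le128\omega^2(J+1)$.*

*(3) Bias: $f(\mathbf 0)-f(v)\le-\langle\mathbb E[\hat g],v\rangle+\delta$ for all $v\in\mathcal C$.*

**Proof** We take the three claims in order.

**Cost** Level $j$ needs one evaluation at $X$ and one for each row of $A_j$ and, if $j\ge1$, of $A_{j-1}$. That is at most $\min(2d,1+\tfrac32 2^j)$ evaluations. Since $2^J<2d$, the mean is at most
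$$1+\frac3{16}\sum_{j=0}^J\left(1+\frac{2^{j/2}}s\right)\le J+2+\frac{\sqrt d}s.$$
All evaluations lie in $B_{2\rho}$, so Lemma 7(a) bounds their values.

**Size** Both bounds follow from $b_j/p_j\le32\omega s$ and $b_j^2/p_j\le128\omega^2$.

**Bias** Write $g=\nabla f(X)$ and $e_j=\|y_j-A_jg\|$. Let $E$ be the event that $e_j\le\zeta$ for all $j$, which depends only on $X$. Summing Lemma 7(c) over all rows and applying Markov's inequality,
$$\mathbb P(E^c)\le\frac{12dhF}{\rho\zeta}=\frac{0.12\,\zeta}{\omega}.$$

By Lemma 7(a), $g$ is feasible in Eq. (2), and hence $\|A_j(g_j-g)\|\le2e_j$. On $E$, Eq. (1) therefore gives
$$\|g_j-g\|\le2\zeta+\omega2^{-j/2}\quad(0\le j<J),\qquad\|g_J-g\|\le2\zeta.$$
Since $4\zeta\le2^{-J/2}$, it follows that $\|g_j-g_{j-1}\|\le b_j$ for $1\le j\le J$. The same holds for $j=0$ because $\|g_0\|\le6$. So on $E$ all the indicators equal one, and
$$\mathbb E[\hat g\mid X]=\sum_{j=0}^J(g_j-g_{j-1})=g_J.$$

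On $E^c$ we still have $\|\mathbb E[\hat g\mid X]-g\|\le6+\sum_jb_j\le15\omega$. Consequently
$$\|\mathbb E[\hat g]-\mathbb E[g]\|\le2\zeta+15\omega\,\mathbb P(E^c)\le4\zeta.$$
Lemma 7(b) now gives $f(\mathbf 0)-f(v)\le-\langle\mathbb E[\hat g],v\rangle+12\rho+4\zeta D$, and $12\rho+4\zeta D\le\delta$. ■

## 6. Algorithm and proof of Theorem 3

Algorithm 2 feeds the estimator to exponential weights.

> **input:** convex body $\mathcal K$ and number of iterations $T\ge d$
>
> set $s=\sqrt{T/d}$, $\delta=1/T$ and $\eta=1/(64\omega s)$
>
> **for** $t=1,\dots,T$:
>
> - let $\mu_t$ and $\Sigma_t$ be the mean and covariance of the density $q_t\propto\exp(-\eta\sum_{u<t}\hat L_u)$ on $\mathcal K$
> - let $\mathcal C_t=\Sigma_t^{-1/2}(\mathcal K-\mu_t)$ and $f_t(v)=\mathcal L_t(\mu_t+\Sigma_t^{1/2}v)$
> - run Algorithm 1 on $(\mathcal C_t,f_t,s,\delta)$ to obtain $\hat g_t$
> - define $\hat L_t(x)=\langle\hat g_t,\Sigma_t^{-1/2}(x-\mu_t)\rangle$

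Algorithm 2: Exponential weights

Each $\hat L_t$ is affine, so $q_t$ is log-concave and $\mathcal C_t$ is rounded. The claims about the number of evaluations follow from Lemma 8(1). By induction and Lemma 8(2), the slope of $\log q_t$ lies in a deterministic bounded set. Hence $\Sigma_t^{-1/2}$ is bounded, and the expectations below exist.

Consider the potential
$$W_t=\frac1{\mathrm{vol}(\mathcal K)}\int_{\mathcal K}\exp\Big(-\eta\sum_{u\le t}\hat L_u(y)\Big)\,\mathrm dy.$$
The ratio $W_t/W_{t-1}$ is the mean of $\exp(-\eta\hat L_t)$ under $q_t$. Since $\eta\|\hat g_t\|\le1/2$, Lemma 5(b) gives
$$\log W_T\le6\eta^2\sum_{t=1}^T\|\hat g_t\|^2.$$

For a lower bound, fix $x\in\mathcal K$ and let $\bar x$ be the centroid of $(1-1/T)x+\mathcal K/T$. Restricting the integral to this set and applying Jensen's inequality,
$$\log W_T\ge-d\log T-\eta\sum_{t=1}^T\hat L_t(\bar x).$$

Convexity gives $\mathcal L_t(\bar x)\le\mathcal L_t(x)+1/T$. Apply Lemma 8(3), conditionally on the past, with $v=\Sigma_t^{-1/2}(\bar x-\mu_t)$. Together with the two bounds on $W_T$ and Lemma 8(2), this yields
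$$\begin{aligned}\mathbb E\left[\sum_{t=1}^T(\mathcal L_t(\mu_t)-\mathcal L_t(x))\right]&\le2-\mathbb E\left[\sum_{t=1}^T\hat L_t(\bar x)\right]\\&\le2+\frac{d\log T}\eta+6\eta\sum_{t=1}^T\mathbb E\|\hat g_t\|^2\\&\le2+64\omega sd\log T+\frac{12\omega(J+1)T}s\\&\le\mathrm{const}\cdot\omega\sqrt{dT}\log(2T).\end{aligned}\tag{3}$$
This proves Theorem 3. ■

**Proof of Corollary 4** Take $\mathcal L_t=\mathcal L$ and $T=\lceil\mathrm{const}\cdot\omega^2\ell^2d/\epsilon^2\rceil$, and return $\hat x=\frac1T\sum_t\mu_t$. For a large enough constant, convexity and Eq. (3) bound the expected error by $\epsilon$. The expected number of evaluations is at most $(J+2)T+d\sqrt T$. This is at most $d^{3/2}\epsilon^{-1}\mathrm{polylog}(d)$ because $1/\epsilon\le\sqrt d$. ■

## 7. Proof of Theorem 1

There are three steps. We first give a line search that incurs little regret. We then use it in a cutting plane routine that halves the error. Finally we run this routine repeatedly, starting from the output of Algorithm 2.

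In the first two steps, $z\in\mathcal K$ is a point whose loss has been observed, and $\Delta=\mathcal L(z)-\mathcal L_\star$ is its error, which the learner does not know. We also fix an even integer $N\ge2$ and put $\epsilon=1/N^2$.

**Step 1: A cautious line search** Given $\mu\in\mathcal K$, let $\phi(\lambda)=\mathcal L((1-\lambda)z+\lambda\mu)$. This function is convex on $[0,1]$ with values in $[0,1]$, so
$$\phi(\lambda')-\phi(\lambda)\le\frac{\lambda'-\lambda}{1-\lambda}\le2(\lambda'-\lambda)\qquad\text{for }0\le\lambda\le\lambda'\le\tfrac12.\tag{4}$$

Call $\lambda$ *high* if $\phi(\lambda)>\mathcal L(z)+\epsilon$. The search evaluates $\phi$ at $1/N,2/N,\dots,1/2$ and stops at the first high point. If there is none, it returns $1/2$. Otherwise it goes back one step, advances in steps of $1/N^2$, and returns the first high point it meets.

The search makes at most $2N$ evaluations. By Eq. (4), all but one have loss at most $\mathcal L(z)+3\epsilon$, and the exception has loss at most $\mathcal L(z)+\epsilon+2/N$. The returned $\lambda$ has been evaluated, and
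$$\phi(\lambda)\le\mathcal L(z)+3\epsilon,\qquad\text{and either $\lambda$ is high or }\lambda=\tfrac12.\tag{5}$$

**Step 2: Halving the error** Algorithm 3 is the centre of gravity method, with each cut computed from a contracted copy of the loss.

> **input:** point $z$ and even integer $N$
>
> set $\epsilon=1/N^2$, $M=\lceil3d\log(1/\epsilon)\rceil$, $\rho=\epsilon/24$ and $\mathcal K_1=\mathcal K$
>
> **for** $k=1,\dots,M$:
>
> - let $\mu$ and $\Sigma$ be the mean and covariance of the uniform distribution on $\mathcal K_k$
> - let $\mathcal C=\Sigma^{-1/2}(\mathcal K_k-\mu)$, $D=\max_{v\in\mathcal C}\|v\|$ and $h=\rho\epsilon^2/(24d^2DM)$
> - run the line search from $z$ towards $\mu$ to obtain $\lambda$
> - let $f(v)=\mathcal L((1-\lambda)z+\lambda(\mu+\Sigma^{1/2}v))$
> - sample $X$ uniformly from $B_\rho$, and let $g$ be the vector of differences $\partial_a^hf(X)$ over the standard basis vectors $a$
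> - set $\mathcal K_{k+1}=\{x\in\mathcal K_k:\langle g,\Sigma^{-1/2}(x-\mu)\rangle\le0\}$
>
> **return** a point $z'$ of least loss among $z$ and the points evaluated

Algorithm 3: One phase of cutting planes

**Lemma 9** *The total regret of the evaluations made by Algorithm 3 is at most*
$$M\big((d+1+2N)(\Delta+4\epsilon)+2/N\big),$$
*and $\mathbb E[\mathcal L(z')]-\mathcal L_\star\le\Delta/2+3\epsilon$.*

**Proof** We have $f(\mathbf 0)=\phi(\lambda)$. By Eq. (5) and Lemma 7(a), the $d+1$ evaluations used for $g$ have loss at most $\mathcal L(z)+4\epsilon$. Adding the cost of the line search proves the first claim.

The second claim is immediate if $\Delta\le4\epsilon$, so assume $\Delta>4\epsilon$. By Lemma 7(c) and Markov's inequality, the bound
$$D\|g-\nabla f(X)\|\le\epsilon/2\tag{6}$$
fails in a given iteration with conditional probability at most $\epsilon/M$. Put $\tau=\mathcal L_\star+\Delta/2+2\epsilon$. Since the loss is bounded by one, it suffices to show that $\mathcal L(z')\le\tau$ whenever Eq. (6) holds in every iteration.

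Suppose instead that Eq. (6) always holds and every observed value exceeds $\tau$. Choose $x_\star$ with $\mathcal L(x_\star)\le\mathcal L_\star+\epsilon$, and let $\mathcal T=(1-\epsilon)x_\star+\epsilon\mathcal K$. On $\mathcal T$ the loss is at most $\mathcal L_\star+2\epsilon\le\mathcal L(z)$. We show by induction that $\mathcal T\subset\mathcal K_k$ for every $k$.

Let $x\in\mathcal T\subset\mathcal K_k$ and $v=\Sigma^{-1/2}(x-\mu)$. By convexity, $f(v)\le(1-\lambda)\mathcal L(z)+\lambda\mathcal L(x)$. Eq. (5) leaves two cases.

- If $\lambda$ is high, then $f(v)\le\mathcal L(z)<f(\mathbf 0)-\epsilon$.
- If $\lambda=1/2$, then $f(v)\le\tau-\epsilon<f(\mathbf 0)-\epsilon$, because $f(\mathbf 0)$ was observed.

In both cases Lemma 7(b) and Eq. (6) give
$$\langle g,v\rangle\le f(v)-f(\mathbf 0)+12\rho+\epsilon/2<0.$$
So $g\ne\mathbf 0$ and $x\in\mathcal K_{k+1}$, which completes the induction.

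A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Therefore
$$\epsilon^d=\frac{\mathrm{vol}(\mathcal T)}{\mathrm{vol}(\mathcal K)}\le(1-1/e)^M<\epsilon^d,$$
a contradiction. ■

**Step 3: Combining** The learner first runs Algorithm 2 with $T=d^2$ and $\mathcal L_t=\mathcal L$, spending one round on each evaluation. It then evaluates $z_1=\frac1T\sum_t\mu_t$.

By Lemma 8(1), the number of evaluations in iteration $t$ is independent of $\mu_t$ and has mean at most $J+3$. Each has loss at most $\mathcal L(\mu_t)+1/T$. By Eq. (3), the expected regret so far is at most
$$1+(J+3)\,\mathbb E\left[\sum_{t=1}^T\Big(\mathcal L(\mu_t)-\mathcal L_\star+\frac1T\Big)\right]\le\mathrm{const}\cdot\omega\ell^2d^{3/2}.\tag{7}$$

Next, for $i=1,2,\dots$, the learner runs Algorithm 3 with inputs $z_i$ and $N_i=2\lceil d^{1/4}(4/3)^i\rceil$, and calls the output $z_{i+1}$. Let $\epsilon_i$ and $M_i$ be the parameters of phase $i$, and set
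$$a_i=\mathbb E[\mathcal L(z_i)]-\mathcal L_\star,\qquad\beta=a_1+d^{-1/2}.$$
Convexity and Eq. (3) show that $\beta\le\mathrm{const}\cdot\omega\ell/\sqrt d$.

Lemma 9 gives $a_{i+1}\le a_i/2+3\epsilon_i$, and we have $\epsilon_i\le(9/16)^i/\sqrt d$. Since $1/2<9/16$,
$$a_i+4\epsilon_i\le\mathrm{const}\cdot(9/16)^i\beta.$$
The remaining quantities in Lemma 9 satisfy
$$M_i\le\mathrm{const}\cdot i\,d\ell,\qquad d+1+2N_i\le\mathrm{const}\cdot d(4/3)^i,\qquad2/N_i\le(3/4)^id\beta.$$
The expected regret of all the phases together is therefore at most
$$\mathrm{const}\cdot d^2\ell\beta\sum_{i=1}^\infty i(3/4)^i\le\mathrm{const}\cdot\omega\ell^2d^{3/2}.$$
Every round has non-negative regret, so this bound and Eq. (7) control $\mathfrak R_n$ for all $n$ simultaneously. ■

## 8. Computation

The theorems are stated for exact real arithmetic. The algorithms need three non-trivial operations:

1. computing the mean and covariance of a log-concave density on a convex body;
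2. finding matrices that satisfy Eq. (1);
3. solving the convex program in Eq. (2).

The natural implementations use log-concave sampling, Gaussian random matrices and an oracle for $\mathcal K$. We have not tracked the resulting approximation errors, and we make no claim about running time.

## 9. Discussion

**Short horizons** Theorems 1 and 2 determine the worst-case regret, up to logarithms, when $n\ge d^2$. We do not know whether regret $\tilde O(\sqrt{dn})$ is possible on every body for smaller $n$. The corresponding question for optimisation is whether Corollary 4 can be improved to $\tilde O(d/\epsilon^2)$. Our analysis loses at one point. Log-concave tails may be only exponential, so Lemma 5(b) limits the size of an update, and this forces the second term in $p_j$.

**Noise** Our finite differences use very short steps, and the results do not cover independent observation noise. Theorem 3 does cover random losses when the same realisation can be evaluated several times. For independent noise of standard deviation $\sigma$, it is natural to ask whether one algorithm has regret $\tilde O(d^{3/2}(1+\sigma\sqrt n))$. Such a bound would interpolate between Theorem 1 and the results for unit noise.

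## References

A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *Conference on Learning Theory*, 2010.

A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 23(1):213–240, 2013.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 88:69–84, 1988.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511, 2025.

J. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Winter Simulation Conference*, 2015.

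S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. American Mathematical Society, 2014.

S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. In *Conference on Learning Theory*, 2015.

J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5):2788–2806, 2015.

H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo. Online Newton method for bandit convex optimisation. In *Conference on Learning Theory*, 2024.

M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69:515–522, 1997.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

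P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. In *Foundations of Computer Science*, 2003.

T. Lattimore and A. György. Improved regret for zeroth-order stochastic convex bandits. In *Conference on Learning Theory*, 2021.

T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. In *Conference on Learning Theory*, 2023.

Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. In *Conference on Learning Theory*, 2018.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

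Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*, 97:637–642, 1986.

V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 59(1):69–74, 1996.

N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18(1):1703–1713, 2017.

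R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. In *Artificial Intelligence and Statistics*, 2018.

## Appendix A. Proof of Theorem 2

Let $k=\lfloor d/4\rfloor$, and let $A$ be a $k\times d$ standard Gaussian matrix with rows $a_1,\dots,a_k$. On $B_1$ define
$$f(x)=\max_{i\le k}\langle a_i,x\rangle,\qquad\mathcal L=\frac12+\frac f{6\sqrt d}.$$
The loss takes values in $[0,1]$ on the event $E=\{\max_i\|a_i\|\le3\sqrt d\}$.

Extend the learner arbitrarily so that it accepts all real observations. We bound its regret on average over $A$, so by conditioning on its internal randomness we may assume it is deterministic. Let $I_t$ be the smallest index attaining the maximum in $f(X_t)$, and let $\mathcal F_t$ be generated by $(I_u,f(X_u))_{u\le t}$. Fix $t\ge0$ and put $\hat A=\mathbb E[A\mid\mathcal F_t]$, with rows $\hat a_i$.

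**Step 1: The minimum** Let $\mathbf 1$ be the all-ones vector and $x=-A^\top(AA^\top)^{-1}\mathbf 1$. Then $Ax=-\mathbf 1$, so $\min f\le-1/\|x\|$. The inverse Wishart matrix $(AA^\top)^{-1}$ has mean $I/(d-k-1)$, which gives $\mathbb E\|x\|^2=k/(d-k-1)\le1/2$. By Jensen's inequality,
$$\mathbb E[\min f]\le-\sqrt2.$$

**Step 2: Conditional independence** We claim that the rows are independent given $\mathcal F_t$. Suppose this holds given $\mathcal F_{u-1}$, which determines $X_u$. Observing $I_u=i$ and $f(X_u)=y$ imposes the following conditions:

- $\langle a_i,X_u\rangle=y$;
- $\langle a_j,X_u\rangle<y$ for $j<i$;
- $\langle a_j,X_u\rangle\le y$ for $j>i$.

Each involves only one row, so the conditional law remains a product. The claim follows by induction.

Consequently $\mathbb E\|\sum_i(a_i-\hat a_i)\|^2=\mathbb E\|A-\hat A\|_F^2$. We also have $\mathbb E\|\sum_ia_i\|^2=\mathbb E\|A\|_F^2$. Subtracting, and using the orthogonality of conditional expectation, gives $\mathbb E\|\sum_i\hat a_i\|^2=\mathbb E\|\hat A\|_F^2$. Since $X_{t+1}\in B_1$ is $\mathcal F_t$-measurable,
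$$\mathbb E[f(X_{t+1})]\ge\frac1k\,\mathbb E\Big\langle\sum_i\hat a_i,X_{t+1}\Big\rangle\ge-\frac1k\sqrt{\mathbb E\|\hat A\|_F^2}.\tag{8}$$

**Step 3: The posterior mean** Let $V=\hat A/\|\hat A\|_F$, with an arbitrary unit matrix used when $\hat A=0$. Regard $V$ as a unit-norm function defined on all histories. Since $\|\hat A\|_F=\mathbb E[\langle A,V\rangle\mid\mathcal F_t]$, we have $\mathbb E\|\hat A\|_F^2\le\mathbb E[\langle A,V\rangle^2]$.

For a fixed sequence $\iota\in\{1,\dots,k\}^t$, consider a fictitious run in which the feedback in round $u$ is $(\iota_u,\langle a_{\iota_u},X_u\rangle)$. Let $V^\iota$ be the resulting value of $V$. The $t$ observations and $\langle A,V^\iota\rangle$ are $t+1$ adaptively chosen linear measurements of the Gaussian matrix $A$. Let $Q^\iota$ be the squared norm of the projection of $A$ onto the span of these measurements, so that $\langle A,V^\iota\rangle^2\le Q^\iota$.

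After Gram–Schmidt orthogonalisation, each measurement either is redundant or reveals a fresh standard Gaussian. Hence $\mathbb E[\exp(Q^\iota/4)]\le2^{(t+1)/2}$. The real run coincides with the fictitious run for $\iota=(I_1,\dots,I_t)$. Therefore
$$\mathbb E\|\hat A\|_F^2\le\mathbb E\Big[\max_\iota Q^\iota\Big]\le4\log\big(k^t2^{(t+1)/2}\big)\le4(t+1)\log(2k).\tag{9}$$

**Step 4: Combining** Let $n_0=\lfloor k^2/(4\log(2k))\rfloor$, which lies in $[1,d^2]$ for $d\ge12$. By Step 1 and Eqs. (8) and (9),
$$\mathbb E[f(X_t)-\min f]\ge\sqrt2-1\qquad\text{for }1\le t\le n_0.$$
Gaussian concentration gives $\mathbb P(E^c)\le ke^{-2d}$, and $f(X_t)-\min f\le2\|A\|_F$ always. By Cauchy–Schwarz, the event $E^c$ contributes at most $2k\sqrt d\,e^{-d}<0.01$ to this expectation.

The bounds hold for every value of the learner's internal randomness, so they also hold on average over it. Hence some $A$ in $E$ satisfies
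$$\mathfrak R_n\ge\mathfrak R_{n_0}\ge\frac{0.4\,n_0}{6\sqrt d}\ge\frac{d^{3/2}}{\mathrm{const}\cdot\log d}.\qquad■$$

## Appendix B. Proof of Lemma 5(c)

We use the theorem of Bizeul and Klartag (2025) in the following form: if the uniform distribution on a convex body $\mathcal B\subset\mathbb R^d$ is isotropic, then $\mathbb E\|Z\|_{\mathcal B}\le\mathrm{polylog}(d)$.

Let $q$ be the density of $U$. For $m\in\{d,d+1\}$, let $\mathcal B_m$ be the star body whose radius in the unit direction $u$ is
$$r_m(u)=\left(\frac m{q(\mathbf 0)}\int_0^\infty r^{m-1}q(ru)\,\mathrm dr\right)^{1/m}.$$
We need three standard facts (see Brazitikos et al., 2014, §2.2 and §2.5):

- the bodies $\mathcal B_m$ are convex (Ball, 1988);
- $\mathcal B_{d+1}\subset((d+1)!)^{1/(d+1)}(d!)^{-1/d}\,\mathcal B_d$;
- $\sup q\le e^dq(\mathbf 0)$, because $U$ is centred (Fradelizi, 1997).

Write $\mathcal B=\mathcal B_{d+1}$. Integration in polar coordinates gives $\mathrm{vol}(\mathcal B_d)=1/q(\mathbf 0)$, so the second fact implies $\mathrm{vol}(\mathcal B)\le e/q(\mathbf 0)$. The third implies $\mathcal B\subset e\,\mathcal C$.

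For a continuous, positively $1$-homogeneous function $\psi$, polar coordinates also give
$$\int_{\mathcal B}\psi(x)\,\mathrm dx=\frac{\mathbb E[\psi(U)]}{q(\mathbf 0)}.$$
Let $Y$ be uniform on $\mathcal B$. Taking $\psi$ linear shows that $Y$ is centred. Taking $\psi=|\langle u,\cdot\rangle|$ for a unit vector $u$ shows that
$$\mathbb E|\langle u,Y\rangle|\ge\frac1e\,\mathbb E|\langle u,U\rangle|\ge\frac1{4e},$$
where the last step uses that $\langle u,U\rangle$ has density at most one.

The covariance $\Gamma$ of $Y$ therefore satisfies $\Gamma\succeq(4e)^{-2}I$. So $\Gamma^{1/2}Z$ has the law of $Z/(4e)$ plus an independent centred Gaussian. By Jensen's inequality,
$$\mathbb E\|Z\|_{\mathcal C}\le e\,\mathbb E\|Z\|_{\mathcal B}\le4e^2\,\mathbb E\|\Gamma^{1/2}Z\|_{\mathcal B}=4e^2\,\mathbb E\|Z\|_{\Gamma^{-1/2}\mathcal B}.$$
The uniform distribution on $\Gamma^{-1/2}\mathcal B$ is isotropic, so the right-hand side is at most $\mathrm{polylog}(d)$. ■
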